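# A Charging Proof of the Welfare Bound for Capped Quality-Aware Boosts

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive boosts let an advertising platform steer its auctions toward a benchmark allocation. Yan et al. proved a quality-aware liquid-welfare bound for capped benchmark-competitive boosts of strength $c\ge0$. It applies to single-slot second-score auctions in which payments respect budgets and bids are at most $\kappa\ge1$ times value. We give a simpler proof of their full theorem. We delete the misallocated impressions from the benchmark, assign each advertiser one charge, and bound that charge once by her budget and once by her value. No estimate of total revenue is needed. Under the same hypotheses and with the same cap shortfall, the argument raises their factor $(c+1)/(c+1+\kappa)$ to $(c+1)/\max\{c+2,\kappa\}$. Two small instances show that this factor is the best possible for every $c$ and $\kappa$.

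**Keywords:** auto-bidding, boosted auctions, liquid welfare, charging arguments

## 1 Introduction

An advertising platform answers to advertisers, who want value within their budgets, and to publishers, who care about the quality of the ads shown. Ranking by bid alone can serve both poorly. One remedy is to add a quality score and a platform-chosen boost to each bid, and to deduct both from the winner's price.

Yan et al. [10] analyze this design when boosts are capped. Their main theorem says that a suitable lead for each benchmark winner secures a fraction $(c+1)/(c+1+\kappa)$ of the optimal welfare, less a penalty when the cap cuts that lead short. Their proof runs through total revenue. It bounds a weighted sum of welfare and revenue from below, and then bounds revenue from above by $\kappa$ times welfare.

This detour counts an impression taken from its benchmark winner twice, once through its value and once through its price. Counting only the price removes most of the bookkeeping and gives the exact constant. Our contributions, all in the single-slot model of [10] with budget-feasible payments and $\kappa$-bounded bids, are as follows.

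- **A short, self-contained proof.** We prove every assertion of [10, Theorem 1] from one price inequality, one charge per advertiser, and one identity for the cap penalty.
- **A stronger constant from the same proof.** The denominator $c+1+\kappa$ can be replaced by $\max\{c+2,\kappa\}$, which is strictly smaller when $\kappa>1$. For the parameters $c=2$ and $\kappa=2.5$ used in [10], the factor rises from $6/11$ to $3/4$.
- **Matching instances.** No smaller denominator is valid, even with two advertisers, zero quality, and a cap that never binds.

### 1.1 Related work

**Boosts and welfare guarantees.** Aggarwal et al. [2] proved a factor of $1/2$ for auto-bidding equilibria. Deng et al. [4, Theorem 5.1] introduced benchmark-competitive boosts and obtained $(c+1)/(c+2)$ under budget and return-on-spend constraints. Their theorem has no quality term or boost cap, and its proof also runs through total revenue. The model, certificate, and penalty studied here are due to Yan et al. [10]. Theirs is the only earlier proof of the capped, quality-aware theorem that we know.

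**Ideas we reuse.** The split of impressions by agreement with the benchmark appears in [4] and in Balseiro et al. [3, Lemma 3.1]. So does the use of the displaced bidder's score to bound a price. Our inequality (6) is the form this step takes in [10].

**Liquid welfare.** The objective is due to Dobzinski and Paes Leme [5]. Subadditivity of budget-capped values is standard [7], as is treating the budget and value sides of the minimum separately [8, 9]. Recent work [1, 6] studies liquid welfare at equilibrium. The bound below requires no equilibrium.

Section 2 recalls the model. Section 3 states the theorem and compares the two proofs. Section 4 shows tightness. Appendix A contains the complete proof of the theorem.

## 2 Quality-Aware Auction Model

We use the model and notation of [10].

### 2.1 Values and welfare

There are $n$ advertisers and $m$ single-slot impressions. Advertiser $i$ has a budget $B_i\in[0,\infty]$. On impression $j$ her ad has value $v_{i,j}\ge0$ and publisher quality $q_{i,j}\ge0$. An allocation $y\in\{0,1\}^{n\times m}$ gives each impression to at most one advertiser. With $V_i(y)=\sum_jv_{i,j}y_{i,j}$, its welfare is

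$$
\mathrm{Wel}(y)=\underbrace{\sum_i\min\{B_i,V_i(y)\}}_{\mathrm{Wel}_c(y)}+\underbrace{\sum_{i,j}q_{i,j}y_{i,j}}_{\mathrm{Wel}_q(y)}. \tag{1}
$$

Any weight on quality is absorbed into $q$. The benchmark $O$ maximizes (1). Welfare is monotone, so we take $O$ to assign every impression, and we write $o(j)$ for the recipient of $j$.

### 2.2 Scores, payments, and budgets

Given bids $b_{i,j}\ge0$ and boosts $z_{i,j}\in[0,Z_{\max}]$, the scores are $s_{i,j}=b_{i,j}+q_{i,j}+z_{i,j}$. Impression $j$ goes to an advertiser $w(j)$ of highest score, with ties broken in any way. The resulting allocation is $x$. In subscripts we shorten $o(j)$ and $w(j)$ to $o$ and $w$.

Let $s_{(2),j}$ be the highest losing score, or zero if nobody loses. Losers pay nothing, and the winner pays

$$
p_{w,j}=\big[s_{(2),j}-q_{w,j}-z_{w,j}\big]^+ . \tag{2}
$$

Revenue is $\mathrm{Rev}(x)=\sum_jp_{w,j}$. As in [10, Eq. (4)], the realized payments respect the budgets:

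$$
\sum_jp_{i,j}\le B_i\qquad\text{for every } i. \tag{3}
$$

**Assumption 1 ($\kappa$-bounded bids).** For a fixed $\kappa\ge1$, all bids satisfy $0\le b_{i,j}\le\kappa v_{i,j}$.

## 3 Welfare Guarantees by Charging

An advertiser who displaces a boosted benchmark winner has to pay for it. The following example shows how that payment accounts for the lost welfare.

**Example 1 (A displacement and its price).** Fix $c\ge0$. Take two advertisers and two impressions, with $q=0$, $b=v$, and

$$
(v_{1,1},v_{1,2},B_1)=(c+1,\ c+2,\ c+1),\qquad (v_{2,1},v_{2,2},B_2)=(0,\ 1,\ 1).
$$

Giving impression $j$ to advertiser $j$ yields welfare $B_1+B_2=c+2$, which is optimal. Set $z_{1,1}=c(c+1)$ and $z_{2,2}=c$, and let the other boosts be zero. Advertiser 1 gets the first impression for free. She also wins the second, with score $c+2$ against $c+1$, and pays $c+1=B_1$. Welfare falls to $c+1$. The lost unit is her payment divided by $c+1$.

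The certificate of [10] enforces this rate of exchange as far as the cap allows.

**Definition 1 (Capped benchmark-competitive boost [10]).** For $c\ge0$, put

$$
M_j=c(v_{o,j}+q_{o,j})+[v_{o,j}-b_{o,j}]^+,\qquad m_j=\min\{M_j,Z_{\max}\}.
$$

The set $\mathcal Z^{\mathrm{BC}}$ consists of the boosts $z\in[0,Z_{\max}]^{n\times m}$ with $z_{o,j}-z_{i,j}\ge m_j$ for all $j$ and all $i\ne o(j)$.

Let $A=\{j:w(j)=o(j)\}$ be the set on which the auction agrees with the benchmark. The shortfall due to the cap is measured by

$$
\begin{aligned}
\delta_j&=\Big[v_{o,j}+q_{o,j}-\frac{b_{o,j}+q_{o,j}+m_j}{c+1}\Big]^+,\\
\Lambda(Z_{\max})&=\frac1{c+2}\sum_{j:\,M_j>Z_{\max}}\big[(c+1)(v_{o,j}+q_{o,j})-b_{o,j}-q_{o,j}-Z_{\max}\big]^+ .
\end{aligned} \tag{4}
$$

**Theorem 1 (Welfare bound for capped boosts).** *Let $c\ge0$ and $z\in\mathcal Z^{\mathrm{BC}}$, and suppose that (3) and Assumption 1 hold. For every $K\ge\max\{c+2,\kappa\}$,*

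$$
\mathrm{Wel}(x)\ \ge\ \frac{c+1}{K}\Big(\mathrm{Wel}(O)-\sum_{j\notin A}\delta_j\Big)\ \ge\ \frac{c+1}{K}\,\mathrm{Wel}(O)-\frac{c+2}{K}\,\Lambda(Z_{\max}). \tag{5}
$$

*When $\mathrm{Wel}(O)>0$, this gives $\mathrm{Wel}(x)\ge\rho(Z_{\max})\,\mathrm{Wel}(O)$, where*

$$
\rho(Z_{\max})=\frac{c+1}{K}-\frac{c+2}{K}\,\frac{\Lambda(Z_{\max})}{\mathrm{Wel}(O)} .
$$

*For a fixed state $(v,q,b,B)$ and benchmark, $\rho$ is non-decreasing in $Z_{\max}$, and it equals $(c+1)/K$ whenever $Z_{\max}\ge\max_jM_j$.*

Since $\kappa\ge1$ and $c\ge0$, the choice $K=c+1+\kappa$ is allowed. That case is exactly Theorem 1 of [10].

The proof is in Appendix A. It charges each advertiser for the budget-capped value she receives on $A$ and for the prices she pays outside $A$. Two further results of [10] follow from the same argument.

**Corollary 1 (Revenue-explicit form).** *For every $z\in\mathcal Z^{\mathrm{BC}}$, even without (3) or the bid cap,*

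$$
\mathrm{Wel}(x)+\frac{\mathrm{Rev}(x)}{c+1}\ \ge\ \mathrm{Wel}(O)-\sum_{j\notin A}\delta_j .
$$

**Corollary 2 (Arbitrary reference allocation).** *Theorem 1 holds with $O$ replaced by any allocation $R$ that assigns every impression, provided that $\mathcal Z^{\mathrm{BC}}$, $M_j$, $A$, $\delta_j$, and $\Lambda$ are defined from $R$.*

**Remark 1 (Relation to the earlier proof).** Both proofs are elementary and start from the same price inequality. From there, Appendix A of [10] takes four steps:

1. It derives a lower bound on total revenue.
2. It adds welfare and regroups the quality terms, carrying a residual that is later discarded.
3. It introduces kept, lost, and gained value for each advertiser, and compares her capped values under $O$ and $x$ by a Lipschitz estimate.
4. It proves $\mathrm{Rev}(x)\le\kappa\,\mathrm{Wel}(x)$ and eliminates revenue.

We replace these steps with a deletion and two one-line bounds on a charge. The deletion compares $O$ only with a part of itself, so it needs only the fact that removing an impression costs at most its value plus its quality. The two cases for the cap in [10] also merge into one identity.

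The change of route explains the constant. In [10], a unit of value won outside $A$ has weight $c+1$ as welfare and up to $\kappa$ more as revenue. In our charge a unit of value has weight $c+1$ or $\kappa$, never both. Only the budget can be counted twice, which gives $c+2$.

## 4 Tightness of the Constant

Each term in $\max\{c+2,\kappa\}$ is needed. This is already so for the *canonical* boost of [10], which gives $m_j$ to $o(j)$ and zero to her rivals.

**Proposition 1 (Optimal denominator).** *Let $c\ge0$, $\kappa\ge1$, and $0<K<\max\{c+2,\kappa\}$. There is a two-advertiser instance with $q=0$ and the canonical boost in which (3) and Assumption 1 hold, every $\delta_j$ is zero, and $\mathrm{Wel}(x)<\frac{c+1}{K}\mathrm{Wel}(O)$.*

*Proof.* We use two instances. In both, benchmark winners bid their values and we take $Z_{\max}\ge\max_jM_j$. Hence $m_j=c\,v_{o,j}$ and $\delta_j=0$.

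If $K<c+2$, use Example 1. Its boost is canonical, and its welfare ratio is $(c+1)/(c+2)<(c+1)/K$.

Otherwise $c+2\le K<\kappa$. Choose $t$ with $K<(c+1)t<\kappa$, so that $t>1$. Take one impression with

$$
(v_1,b_1,B_1)=(1,\kappa,\kappa),\qquad (v_2,b_2,B_2)=(t,t,t).
$$

The benchmark selects advertiser 2 and has welfare $t$. Her canonical boost is $ct$, so her score is $(c+1)t<\kappa$. Advertiser 1 therefore wins and pays $(c+1)t<B_1$. The welfare ratio is $1/t<(c+1)/K$. ∎

**Remark 2 (The instances are equilibria).** With the boosts held fixed, neither advertiser can gain value within her budget. Advertiser 1 already wins everything. To win the impression she values, advertiser 2 would have to pay $2>B_2$ in the first instance and $\kappa-ct>B_2$ in the second. The first instance is a budgeted variant of [4, Example 3.1]. The second adapts the familiar example of inefficiency caused by overbidding.

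## 5 Conclusion

The welfare theorem of [10] follows from one charge per advertiser, bounded separately by her budget and by her value. For single-slot auctions with budget-feasible payments and $\kappa$-bounded bids, this argument also gives the optimal factor $(c+1)/\max\{c+2,\kappa\}$. In particular, raising the bid cap from $1$ to $c+2$ leaves that factor unchanged. Our tightness result concerns the factor only. We do not claim that the cap penalty is optimal, and we do not treat multiple slots.

## References

[1] S. Afiouni and C. Kroer. Pacing equilibria in abstract mechanisms. arXiv:2609.27285, 2026.

[2] G. Aggarwal, A. Badanidiyuru, and A. Mehta. Autobidding with constraints. In *WINE*, 17–30, 2019.

[3] S. Balseiro, Y. Deng, J. Mao, V. Mirrokni, and S. Zuo. Robust auction design in the auto-bidding world. In *NeurIPS*, 2021. arXiv:2111.02468.

[4] Y. Deng, J. Mao, V. Mirrokni, and S. Zuo. Towards efficient auctions in an auto-bidding world. In *The Web Conference*, 3965–3973, 2021. arXiv:2103.13356.

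[5] S. Dobzinski and R. Paes Leme. Efficiency guarantees in auctions with budgets. In *ICALP*, 2014. arXiv:1304.7048.

[6] T. Kroll, G. Schäfer, and A. Tsikiridis. Tight liquid welfare guarantees for auctions with budgets. arXiv:2609.39532, 2026.

[7] B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior* 55(2), 270–296, 2006.

[8] B. Lucier, S. Pattathil, A. Slivkins, and M. Zhang. Autobidders with budget and ROI constraints: Efficiency, regret, and pacing dynamics. In *COLT*, 2024. arXiv:2301.13306.

[9] A. A. Voudouris. Simple combinatorial auctions with budget constraints. arXiv:2007.14274, 2020.

[10] H. Yan, Y. Huo, M. Lu, W. Ou, X. Shi, R. Shi, and X. Tang. Certified boost design for quality-aware auto-bidding. arXiv:2508.08772, first posted 2025.

## A Proof of Theorem 1

**Deleting the misallocated impressions.** If $j\notin A$, then $o(j)$ loses, so $s_{(2),j}\ge s_{o,j}$. The payment rule, the certificate, and the definition of $\delta_j$ give, in that order,

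$$
p_{w,j}+q_{w,j}\ \ge\ s_{o,j}-z_{w,j}\ \ge\ b_{o,j}+q_{o,j}+m_j\ \ge\ (c+1)(v_{o,j}+q_{o,j}-\delta_j). \tag{6}
$$

Delete from $O$ every impression $j\notin A$. Each deletion lowers welfare by at most $v_{o,j}+q_{o,j}$, which by (6) is at most $\delta_j+q_{w,j}+p_{w,j}/(c+1)$. What remains is $x$ restricted to $A$. Therefore

$$
(c+1)\Big(\mathrm{Wel}(O)-\sum_{j\notin A}\delta_j\Big)\ \le\ \sum_iC_i+(c+1)\,\mathrm{Wel}_q(x), \tag{7}
$$

where the *charge* of advertiser $i$ is

$$
C_i=(c+1)\min\Big\{B_i,\ \sum_{j\in A}v_{i,j}x_{i,j}\Big\}+\sum_{j\notin A}p_{i,j}.
$$

**Bounding the charge.** Since $s_{(2),j}\le s_{w,j}$, every winner pays $p_{w,j}\le b_{w,j}\le\kappa v_{w,j}$. This and the budget constraint (3) give, respectively,

$$
\begin{aligned}
C_i&\le(c+1)\sum_{j\in A}v_{i,j}x_{i,j}+\kappa\sum_{j\notin A}v_{i,j}x_{i,j}\ \le\ K\,V_i(x),\\
C_i&\le(c+1)B_i+B_i\ \le\ K\,B_i .
\end{aligned}
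$$

Thus $C_i\le K\min\{B_i,V_i(x)\}$, and the right side of (7) is at most $K\,\mathrm{Wel}(x)$. This is the first inequality of (5).

**Rewriting the penalty.** Put $N_j=c(v_{o,j}+q_{o,j})+v_{o,j}-b_{o,j}$, so that $N_j\le M_j$. Then

$$
(c+1)\delta_j=[N_j-m_j]^+=\max\{0,\ N_j-M_j,\ N_j-Z_{\max}\}=[N_j-Z_{\max}]^+ .
$$

The last expression is the summand of $\Lambda$ in (4). It is nonnegative, non-increasing in $Z_{\max}$, and zero when $Z_{\max}\ge M_j$. Hence $(c+1)\sum_j\delta_j=(c+2)\Lambda(Z_{\max})$, and the second inequality of (5) and both claims about $\rho$ follow. ∎

**Proof of Corollary 1.** Inequality (7) uses neither (3) nor the bid cap. Substitute $\sum_iC_i\le(c+1)\mathrm{Wel}_c(x)+\mathrm{Rev}(x)$ into it and divide by $c+1$. ∎

**Proof of Corollary 2.** No step above uses the fact that $O$ maximizes welfare. ∎
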